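# How many districts can the best tree admit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree-based contiguity constraints admit only those districts that are subtrees of a chosen spanning tree. Jolly and Buchanan (2026) showed that a shortest path tree can admit polynomially many districts when exponentially many exist. We ask how much of this loss can be avoided by choosing the best spanning tree. Consider a single district containing a prescribed root. Without population balance, we prove that some tree admits at least the cube root of the number of such districts. With population balance, no fixed power can be guaranteed, and we find the correct one. Suppose that populations are unit and that the lower population bound is at most half the total. If there are $N$ balanced districts, then the best tree admits at least $N^{(1-o(1))/\ln\ln N}$ of them, and at least $N^{(2-o(1))/\ln\ln N}$ if the graph is planar. We construct instances showing that the constants 1 and 2 are both optimal. We also determine the dependence on the maximum degree. Finally, we show that no such guarantee holds for arbitrary populations or for two-district plans, even on planar graphs of maximum degree four.

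**Keywords:** integer programming; contiguity; spanning tree; connected set; planar graph; political district

## 1 Introduction

A cheap way to make a district contiguous is to fix a spanning tree and to select a vertex only if its parent is selected. These *tree-based* constraints, due to Zoltners and Sinha [13], are small and define an integral polytope. The price is that they exclude some contiguous districts. Jolly and Buchanan [6] recently showed that the price can be enormous: on some planar instances, the tree-based constraints have polynomially many solutions while richer models have exponentially many.

In their examples, however, the tree is given. A modeler is free to choose it. Indeed, any spanning tree becomes the unique shortest path tree if its edges have weight one and all other edges have a large weight. The experiments in [6] show that the weighting matters in practice, which raises the question of how much the best weighting could achieve.

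To make the question precise, let $G=(V,E)$ be a connected simple graph with $n$ vertices and a root $r$. A *district* is a set $D\subseteq V$ that contains $r$ and induces a connected subgraph. A spanning tree, rooted at $r$, *admits* $D$ if the characteristic vector of $D$ satisfies

$$x_i\le x_{\mathrm{pred}(i)}\qquad \forall i\in V\setminus\{r\},$$

where $\mathrm{pred}(i)$ is the parent of $i$. Until Section 4, every vertex has population one, and a district is *balanced* if $L\le |D|\le U$. We assume $L\le n/2$, which is necessary for the map to hold two disjoint balanced districts.

**Our contributions.** Without population balance, we show that a graph with $N$ districts has a tree admitting at least $N^{1/3}$ of them (Theorem 1). So, for districts containing the root, the polynomial-versus-exponential gap disappears when the tree is well chosen.

Our main results concern balanced districts. Suppose that $G$ has maximum degree at most $\Delta$ and that no spanning tree admits more than $T$ balanced districts. We determine how many balanced districts there can be, up to an additive constant in the exponent, by a construction (Theorem 2) and a matching bound (Theorem 3). Table 1 gives the answer. Planarity halves the leading term of the exponent, and bounded degree restores a fixed power.

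Table 1: Worst case for one balanced district, with unit populations and $L\le n/2$. Here $\delta=\min\{\Delta,T\}\ge 21$.

| Graphs | Largest number $N$ of balanced districts | Guarantee for the best tree (degrees unrestricted) |
|---|---|---|
| arbitrary | $T^{\ln\ln\delta\pm O(1)}$ | $N^{(1\pm o(1))/\ln\ln N}$ |
| planar | $T^{\frac12\ln\ln\delta\pm O(1)}$ | $N^{(2\pm o(1))/\ln\ln N}$ |

The guarantees assert that a good tree exists; we do not give a polynomial-time algorithm for finding it. They fail if we allow arbitrary $L$, allow arbitrary populations, or count plans with two districts (Proposition 1).

**Outline.** Section 2 reviews earlier work and the ideas that we borrow. Section 3 proves the theorems. Section 4 examines their assumptions, and Section 5 concludes.

## 2 Background and Literature Review

### 2.1 Inexact Contiguity Constraints

In 1983, Zoltners and Sinha [13] introduced the tree-based constraints for sales territory design. In 1998, Mehrotra et al. [10] proposed *distance-based* constraints, under which each selected vertex other than the root needs a selected neighbor that is one hop closer to the root; see also Cova and Church [2]. In 2025, Shahmizad and Buchanan [11] extended these to acyclic orientations of $G$.

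In 2026, Jolly and Buchanan [6] compared the three models. Theirs is the work closest to ours. They count the solutions of a given tree by a recursion, observe that trees with many leaves should be preferred, and separate the models exponentially under hop-based or Euclidean distances. They do not optimize over the tree, and their counting theorem does not involve population balance.

### 2.2 Counting Connected Sets

Connected vertex sets are usually counted in terms of size and degree. Kangas et al. [7] and Haslegrave [5] bound their total number in graphs of bounded degree. The number of $k$-vertex districts is at most $(e\Delta)^k$, by comparison with an infinite $\Delta$-ary tree [1]. That tree can have far more subtrees than any spanning tree of $G$.

In the other direction, Vince [12] uses the fact that a spanning tree with $\ell$ leaves yields at least $2^\ell$ connected sets, together with the leafy trees of Kleitman and West [9]. Fomin and Villanger [4] show that at most $\binom{b+f}{b}$ districts have $b+1$ vertices and $f$ outside neighbors. The outside neighbors of a district can all be made leaves of one tree. So, if no tree admits more than $T$ districts, these facts bound the number of districts by $T^{O(\log n)}$, without population balance. Theorem 1 reduces this exponent to 3. We know of no earlier result that compares the number of balanced districts with the number admitted by the best spanning tree.

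We borrow three ideas. Lemma 3 sums weights over the outcomes of a search, as in Kraft's inequality and the percolation bound for lattice animals [8]. Lemma 6 encodes a district by the neighbors that a search skips, as in [4]. Lemma 7 uses an orientation of bounded out-degree, the device behind the $O(\sqrt\Delta)$ bound on the spectral radius of planar graphs; see [3].

## 3 Theoretical Analysis

### 3.1 Basics

Fix an ordering of $V$ for breaking ties. For $K\subseteq V$, let $\partial K$ be the set of vertices outside $K$ that have a neighbor in $K$. We often use the fact that any tree in $G$ extends to a spanning tree.

For integers $\Delta,T\ge3$, a *$(\Delta,T)$-instance* consists of $G$, $r$, and integers $1\le L\le U\le n$ such that

- $L\le n/2$;
- every vertex has degree at most $\Delta$;
- no spanning tree admits more than $T$ balanced districts.

We write

$$\delta=\min\{\Delta,T\},\qquad y_j=\min\{\Delta,T^{1/j}\}=\min\{\delta,T^{1/j}\}\quad(j\ge1).$$

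All implied constants are absolute. Two simple lemmas will be used later.

**Lemma 1.** *If a spanning tree admits districts $S\subseteq S'$ with $|S|\le U$ and $|S'|\ge L$, then it admits a balanced district $D$ with $S\subseteq D\subseteq S'$.*

*Proof.* Add the vertices of $S'\setminus S$ to $S$ in order of depth, stopping as soon as the size is at least $L$. □

**Lemma 2.** *In a $(\Delta,T)$-instance, let $L\le k\le U$ and $j\ge1$. Every district $K$ with $k-j$ vertices satisfies $|\partial K|\le jT^{1/j}$.*

*Proof.* We may assume $b=|\partial K|\ge j$. Take a spanning tree of $G[K]$, attach each vertex of $\partial K$ directly to $K$, and extend to a spanning tree of $G$. This tree admits the union of $K$ with any $j$ vertices of $\partial K$. Hence $(b/j)^j\le\binom bj\le T$. □

### 3.2 Districts without Population Balance

**Theorem 1.** *If a connected rooted graph has $N$ districts, then some spanning tree admits at least $N^{1/3}$ of them. The exponent cannot be raised above $\log_32\approx0.631$, even for planar graphs of maximum degree four.*

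The proof uses the following search, which reveals a district $D$ one vertex at a time. First accept $r$, make its neighbors its children, and place them in the *frontier*. A vertex is *seen* if it is $r$ or has been given a parent. While the frontier is nonempty, remove its first vertex $v$ and perform a *round*:

1. If $v\notin D$, reject $v$. The round ends in a *cut*.
2. Otherwise, accept $v$ and make all of its unseen neighbors its children.
   - If it has no child, the round ends in a *dead end*.
   - If it has exactly one child, call that child $v$ and return to step 1.
   - If it has at least two children, add them to the frontier. The round ends in a *fork*.

At termination, every neighbor of an accepted vertex has been accepted or rejected. Since $D$ is connected, the accepted set is $D$ and the rejected set is $\partial D$. The parents define a tree $\tau(D)$ on $D\cup\partial D$.

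The vertices examined in a round that ends in a cut or dead end form a *leg*. The other vertices of $\tau(D)$ form the *trunk*, which is a subtree of $\tau(D)$ that contains $r$ and lies in $D$. Each leg is a path that hangs from the trunk and has nothing else attached to it. Define

$$W(D)=\prod_{\text{legs }P}(|P|+1).$$

**Lemma 3.** *For every $w>0$, at most $w^3$ districts satisfy $W(D)\le w$.*

*Proof.* Consider a state of the search between rounds, with $f$ vertices in the frontier. To each possible sequence of future answers, assign the product of $(|P|+1)^{-3}$ over the legs $P$ still to be created. Let $\Phi$ be the sum of these products. We show that $\Phi\le2^{-f}$, by induction on the number of unexamined vertices.

If $f=0$, then $\Phi=1$. Otherwise, let $v_1,\dots,v_\ell$ be the vertices that the next round examines if all of them belong to $D$. A cut at $v_i$ creates a leg with $i$ vertices and leaves a frontier of size $f-1$. By induction, these outcomes contribute at most

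$$2^{1-f}\sum_{i\ge1}(i+1)^{-3}\le 2^{1-f}\cdot\tfrac14=2^{-f-1}.$$

There is exactly one other outcome. If it is a dead end, it contributes at most $2^{1-f}/8$. If it is a fork, it leaves a frontier of size at least $f+1$ and contributes at most $2^{-f-1}$. In both cases, $\Phi\le2^{-f}$.

Distinct districts give distinct answers, so $\sum_DW(D)^{-3}\le1$. The lemma follows. □

*Proof of Theorem 1.* By Lemma 3, some district has $W(D)\ge N^{1/3}$. Any spanning tree that extends $\tau(D)$ admits the trunk together with an arbitrary initial segment, possibly empty, of each leg. These are $W(D)$ districts.

For the second claim, take a chain of $q$ four-cycles $z_{i-1}a_iz_ib_i$, for $i=1,\dots,q$, rooted at $z_0$. Selecting every $z_i$ and a nonempty subset of each $\{a_i,b_i\}$ gives $3^q$ districts. A spanning tree omits one edge from each cycle. Let $f_i$ count its subtrees that contain $z_i$ and otherwise use only vertices of cycles $i+1,\dots,q$. Then $f_q=1$, and $f_{i-1}$ equals $2f_i+4$ or $2f_i+2$, according to whether the omitted edge meets $z_i$ or $z_{i-1}$. So every tree admits $f_0<5\cdot2^q$ districts. □

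### 3.3 Instances on Which Every Tree Does Poorly

Population balance creates a new obstruction. Suppose that a district has room for $j$ more vertices and has about $T^{1/j}$ neighbors to choose from. A tree can offer about $T$ solutions here, but only by spending all of the remaining room. An unrestricted district can select one neighbor and then face a new choice among $T^{1/(j-1)}$ vertices, and so on. The exponents add up to a harmonic sum.

**Theorem 2.** *For all integers $\Delta,T\ge21$, there is a $(\Delta,T)$-instance with at least $T^{\ln\ln\delta-3}$ balanced districts, and a planar one with at least $T^{\frac12\ln\ln\delta-\frac32}$. In both, $L=U$, and this many balanced districts satisfy the distance-based constraints under hop-based distances.*

*Proof.* Let $h=\lfloor(\ln T)/3\rfloor\ge1$ and $L=U=h+1$. For $1\le j\le h$, we have $y_j>20$, so

$$w_j:=\lfloor y_j/11\rfloor\ge y_j/22.$$

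Arrange layers $\{r\},V_h,V_{h-1},\dots,V_1$ in this order, with $|V_j|=w_j$, and join consecutive layers completely. To ensure $L\le n/2$, attach a path of $h+1$ new vertices to one vertex of $V_1$. All degrees are at most $2\Delta/11$. The layer $V_j$ is at distance $h-j+1$ from $r$, and no balanced district meets the added path.

First, we count the balanced districts admitted by an arbitrary spanning tree. Such a district is determined by its leaves in that tree. Suppose that it has $q$ leaves other than $r$. The path from $r$ to one of them avoids the other $q-1$, so it has at most $h-q+1$ edges. Thus all $q$ leaves lie in $V_h\cup\dots\cup V_q$. Since $x^2T^{1/x}$ decreases for $0<x\le(\ln T)/2$, the size of this union is

$$M_q\le\frac1{11}\sum_{j=q}^hT^{1/j}\le\frac{q^2T^{1/q}}{11}\sum_{j\ge q}\frac1{j^2}\le\frac{2q}{11}\,T^{1/q}.$$

The number of admitted balanced districts is therefore at most

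$$\sum_{q=1}^h\binom{M_q}{q}\le\sum_{q=1}^h\Big(\frac{eM_q}{q}\Big)^q\le T\sum_{q\ge1}\Big(\frac{2e}{11}\Big)^q<T.$$

Next, selecting one vertex from each layer gives $\prod_jw_j$ balanced districts. They are shortest paths from $r$, so they satisfy the distance-based constraints. With $x_0=\ln T/\ln\delta$, we have $1\le x_0<(\ln T)/3<h+1$, and

$$\sum_{j=1}^h\ln w_j\ge\int_{x_0}^{h+1}\frac{\ln T}{x}\,dx-h\ln22\ge\Big(\ln\ln\delta-\ln3-\frac{\ln22}{3}\Big)\ln T\ge(\ln\ln\delta-3)\ln T.$$

For the planar instance, shrink each layer of even index to a single vertex. Every block of the resulting graph is an edge or a graph $K_{2,w}$, so the graph is planar. The bounds on the degrees and on $M_q$ still hold. Since $w_1\ge\dots\ge w_h\ge1$, the number of ways to select one vertex per layer is $\prod_{j\text{ odd}}w_j\ge(\prod_jw_j)^{1/2}$. □

Taking $\Delta=T$ gives $n=\Theta(T)$. Thus there are planar instances on which *every* tree admits $O(n)$ balanced districts, while the distance-based constraints admit $n^{\frac12\ln\ln n-O(1)}$.

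### 3.4 A Matching Guarantee

We now show that both constructions are extremal, up to the additive constant in the exponent.

**Theorem 3.** *There is an absolute constant $C$ such that every $(\Delta,T)$-instance has at most $T^{\ln\ln\delta+C}$ balanced districts, and every planar one has at most $T^{\frac12\ln\ln\delta+C}$.*

We split a district into its last few vertices and the rest. Put $m=\lceil\log_2T\rceil$, so that $c^m=T^{O(1)}$ for every constant $c$. Fix a size $k\ge 2$ with $L\le k\le U$, and put $h=\min\{m,k-1\}$. A *core* is a district with $k-h$ vertices. A *completion* of a core is a $k$-vertex district that contains it.

*Proof.* A spanning tree admits a district of every size from $1$ to $n$, so $U-L+1\le T$. It therefore suffices to prove the bounds for each size $k$. The case $k=1$ is trivial. For $k\ge2$, every $k$-vertex district contains a core, and the bounds follow from Lemmas 4, 6, and 7 below. □

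#### 3.4.1 Counting cores

We would like to apply Lemma 3 to the cores. The difficulty is that one very long leg can make $W$ large without producing many balanced districts, as happens when $G$ is a path. We show that such a leg can be shortened without losing information.

**Lemma 4.** *There are $T^{O(1)}$ cores.*

*Proof.* If $h<m$, then the only core is $\{r\}$. So let $h=m$, and let $K$ be a core. By Lemma 2, $|\partial K|\le2m$.

Extend $\tau(K)$ to a spanning tree $\tau$. The added vertices have no neighbors in $K$, so they are descendants of vertices of $\partial K$. The *branch* of a leg consists of its first vertex and all descendants of that vertex in $\tau$. Branches are pairwise disjoint, and a branch meets $K$ only in its leg. Call a leg *heavy* if its branch has more than $n/2$ vertices, and *light* otherwise. At most one leg is heavy.

*Step 1: the light legs.* Let $\mathcal P$ be a set of legs whose branches have at most $n/2$ vertices in total. Choose an initial segment of $P\cap K$ for each $P\in\mathcal P$. Let $S$ consist of these segments and the trunk. Let $S'$ consist of these segments and all vertices outside the branches of $\mathcal P$. The tree $\tau$ admits both, and $|S|\le|K|\le U$ and $|S'|\ge n/2\ge L$. By Lemma 1, it admits a balanced district that meets these branches in exactly the chosen segments. Hence

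$$\prod_{P\in\mathcal P}(|P\cap K|+1)\le T. \tag{1}$$

In particular, every light leg has at most $T$ vertices.

Put each light leg in its own group, and merge two groups whenever their branches have at most $n/2$ vertices in total. At most three groups remain, since four would contain more than $n$ vertices. Moreover, at most $2m$ legs have a vertex outside $K$, and each of them has just one. By (1), the light legs contribute a factor of at most $2^{2m}T^3$ to $W(K)$.

*Step 2: pendant paths are short.* Suppose that some spanning tree admits $K$ and that, in this tree, a vertex $v\neq r$ and its descendants form a downward path $P\subseteq K$. We claim that $|P|<2T$. Let $R$ be a final segment of $P$, possibly empty, with $|R|\le|P|/2$. Then $|V\setminus R|\ge n/2\ge L$, so Lemma 1 gives an admitted balanced district between $K\setminus R$ and $V\setminus R$. There are more than $|P|/2$ choices of $R$, and they give distinct districts. This proves the claim.

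*Step 3: shortening the heavy leg.* Put $q=2T+1$. If every leg of $K$ has at most $q$ vertices, set $K'=K$. Otherwise, let $v_1,\dots,v_\ell$ be a leg with $\ell>q$. It is the heavy leg by Step 1, and it ends in a cut by Step 2. Set

$$K'=K\setminus\{v_q,\dots,v_{\ell-1}\},$$

which is a district.

No vertex $u\in K$ off this leg is adjacent to any $v_p$ with $q\le p\le\ell$. Otherwise, make $u$ the parent of $v_p$ in $\tau$. As $u$ lies outside the branch, this gives a spanning tree, which still admits $K$. In it, $v_1$ and its descendants form the path $v_1,\dots,v_{p-1}$. This path lies in $K$ and has at least $2T$ vertices, contradicting Step 2.

Now compare the searches for $K$ and $K'$. They agree until $v_q$ is examined, where the search for $K'$ makes a cut. After this round, the two frontiers are equal, and the seen sets differ only in $v_{q+1},\dots,v_\ell$. No vertex accepted later in the search for $K$ is adjacent to any of these. So all later rounds agree. Thus $K'$ has the same legs as $K$, except that the heavy leg now has $q$ vertices.

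In either case,

$$W(K')\le2^{2m}T^3(2T+2)=T^{O(1)}.$$

Finally, $K'$ determines $K$. If $|K'|=k-m$, then $K=K'$. Otherwise, $K'$ has a unique leg with more than $T$ vertices. Replay the round that created it, and keep accepting until $k-m-|K'|$ additional vertices have been accepted. These vertices form $K\setminus K'$. The map $K\mapsto K'$ is therefore injective, and Lemma 3 finishes the proof. □

#### 3.4.2 Counting completions

Multiplying the bounds of Lemma 2 over the last $h$ vertices would lose a factor of $h!$, which is too much. The following weights avoid this loss. For $1\le j\le m$, let

$$\mu_j=(m/j)^2\,y_j,$$

and note that $m^2T\ge\mu_1\ge\dots\ge\mu_m\ge1$.

**Lemma 5.** *(a) We have $\prod_{j=1}^h\mu_j\le T^{\ln\ln\delta+O(1)}$.*

*(b) If $g_1,\dots,g_h\ge0$ and $g_j+\dots+g_h\le cmy_j$ for every $j$, then $\sum_{j=1}^hg_j/\mu_j\le6cm$.*

*Proof.* (a) First, $\prod_{j\le m}(m/j)^2=(m^m/m!)^2\le e^{2m}$. Second, since $\ln T/\ln\delta\le m$,

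$$\sum_{j=1}^m\ln y_j\le\int_0^m\min\Big\{\ln\delta,\frac{\ln T}{x}\Big\}\,dx=\Big(1+\ln\ln\delta+\ln\frac{m}{\ln T}\Big)\ln T.$$

The claim follows because $m=O(\ln T)$.

(b) Put $p_j=g_j+\dots+g_h$, so that $p_j/\mu_j\le cj^2/m$. Summation by parts gives

$$\sum_{j=1}^h\frac{g_j}{\mu_j}=\frac{p_1}{\mu_1}+\sum_{j=2}^h\frac{p_j}{\mu_j}\Big(1-\frac{\mu_j}{\mu_{j-1}}\Big).$$

For $2\le j\le m$, we have

$$1-\frac{\mu_j}{\mu_{j-1}}\le\ln\frac{\mu_{j-1}}{\mu_j}\le\frac2{j-1}+\frac{\ln T}{j(j-1)}\le\frac{3m}{j(j-1)}\le\frac{6m}{j^2}.$$

So each of the $h\le m$ terms is at most $6c$. □

**Lemma 6.** *Every core has at most $T^{\ln\ln\delta+O(1)}$ completions.*

*Proof.* Let $D$ be a completion of a core $K$. Write $\partial K$ as a list and scan it from left to right. On reaching a vertex of $D$, append its neighbors that are neither in $K$ nor already listed. Vertices that are listed together appear in the fixed order of $V$. The scan reaches all of $D\setminus K$, say in the order $u_h,u_{h-1},\dots,u_1$, at positions $p_h<\dots<p_1$. With $p_{h+1}=0$, the positive integers $g_j=p_j-p_{j+1}$ determine $D$.

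Let $K_j=K\cup\{u_h,\dots,u_{j+1}\}$, which is a district with $k-j$ vertices. When $u_j$ is reached, the set of listed vertices is

$$Q_j=(K_j\setminus K)\cup\partial K_j.$$

By Lemma 2, $|Q_j|\le h-j+jT^{1/j}\le mT^{1/j}$. Also, either $K=\{r\}$ or $|\partial K|\le2m$, so $|Q_j|\le\max\{\Delta,2m\}+m\Delta\le2m\Delta$. Hence

$$g_j+\dots+g_h=p_j\le|Q_j|\le2my_j. \tag{2}$$

Lemma 5(b) gives $\sum_jg_j/\mu_j\le12m$. So, for any $J\subseteq\{1,\dots,h\}$, every tuple $(g_j)_{j\in J}$ that occurs satisfies $1\le e^{12m}\prod_{j\in J}e^{-g_j/\mu_j}$. Summing over these tuples and using $\sum_{g\ge1}e^{-g/\mu}\le\mu$, we find that their number is at most

$$e^{12m}\prod_{j\in J}\mu_j. \tag{3}$$

Take $J=\{1,\dots,h\}$ and apply Lemma 5(a). □

#### 3.4.3 Counting completions in planar graphs

For planar graphs, we count the completions twice, once by an encoding and once by a random spanning tree. Each factor $\mu_j$ will be needed in only one of the two counts.

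**Lemma 7.** *If $G$ is planar, then every core has at most $T^{\frac12\ln\ln\delta+O(1)}$ completions.*

*Proof.* Fix a core $K$ and keep the notation of Lemma 6. Call the set $K_1=D\setminus\{u_1\}$ a *near-completion*. By Lemma 2, it arises from at most $|\partial K_1|\le T$ completions, so it suffices to count near-completions. For each one, fix a completion from which it arises.

Since $G$ is planar, its vertices can be arranged so that each has at most five earlier neighbors. Call these its *anchors*. On every edge, one endpoint is an anchor of the other. If $u_j\notin\partial K$, let $a_j>j$ be the index for which $u_{a_j}$ added $u_j$ to the list. If $u_j\in\partial K$, set $a_j=h+1$. The *type* of the near-completion is

$$I=\{\,j\in\{2,\dots,h\} : u_j\notin\partial K\text{ and }u_j\text{ is an anchor of }u_{a_j}\}.$$

There are at most $2^m$ types. Let $N_I$ be the number of near-completions of type $I$, and put $J=\{2,\dots,h\}\setminus I$.

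*First count.* The list is scanned in order, so $a_h\ge a_{h-1}\ge\dots\ge a_2$. There are at most $4^m$ such sequences. Given this sequence and $u_h,\dots,u_{j+1}$, the vertex $u_j$ is determined by $g_j$ if $j\in J$, and by a choice among five anchors if $j\in I$. By (3),

$$N_I\le20^me^{12m}\prod_{j\in J}\mu_j. \tag{4}$$

*Second count.* Fix a spanning tree of $G[K]$ and attach each vertex of $\partial K$ directly to $K$. Let every other vertex $v$ independently pick a neighbor as its parent, so that each anchor has probability at least $1/10$ and each neighbor has probability at least $1/(2\deg v)$. Keep the vertices whose chain of parents leads to $K$, and extend the resulting tree to a spanning tree $\tau$.

The tree $\tau$ admits a given near-completion whenever each $u_j\notin\partial K$ with $j\ge2$ picks $u_{a_j}$. For such an index $j\in J$, the vertex $u_{a_j}$ is an anchor of $u_j$. So the probability of being admitted is at least

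$$10^{-m}\prod_{j\in I}\frac1{\deg u_j}. \tag{5}$$

To bound these degrees, put $d_j=\deg u_{j+1}$ if $j+1\in I$, and $d_j=0$ otherwise. A vertex $u_i$ with $i\in I$ has no neighbor in $K$. So if $i>j$, then $u_i$ and all of its neighbors lie in $Q_j$. The planar graph $G[Q_j]$ has at most $3|Q_j|$ edges, and (2) gives

$$d_j+\dots+d_h\le6|Q_j|\le12my_j.$$

By Lemma 5(b) and the inequality $x\le e^x$,

$$\prod_{j\in I}\deg u_j\le e^{72m}\prod_{j\in I}\mu_{j-1}\le e^{72m}\mu_1\prod_{j\in I}\mu_j. \tag{6}$$

The last step holds because the ratios $\mu_{j-1}/\mu_j$ are at least one and their product over $2\le j\le h$ is at most $\mu_1$.

On the other hand, $\tau$ admits at most $mT$ near-completions. Indeed, each admitted near-completion extends to an admitted $k$-vertex district. There are at most $T$ of those, and the near-completion is recovered by deleting one of the $h\le m$ vertices outside $K$. Taking expectations and using (5) and (6), we obtain

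$$N_I\le mT\cdot10^me^{72m}\mu_1\prod_{j\in I}\mu_j. \tag{7}$$

Multiplying (4) by (7) gives $N_I^2\le T^{O(1)}\prod_{j\le h}\mu_j$. Apply Lemma 5(a), take square roots, and sum over the types. □

### 3.5 The Guarantee in Terms of the Number of Districts

**Corollary 1.** *Suppose that populations are unit and $L\le n/2$. If there are $N$ balanced districts, then some spanning tree admits at least $N^{(1-o(1))/\ln\ln N}$ of them, as $N\to\infty$. For planar graphs, this improves to $N^{(2-o(1))/\ln\ln N}$. Neither of the constants 1 and 2 can be increased.*

*Proof.* Let $t\le N$ be the number admitted by the best tree. Apply Theorem 3 with $T=\max\{t,3\}$ and $\Delta=\max\{n,T\}$. For large $N$, this forces $t>3$, and so $\ln N\le(\ln\ln N+C)\ln t$. The planar bound follows in the same way.

Conversely, take $\Delta=T\to\infty$ in Theorem 2. Theorems 2 and 3 give $\ln N=(\ln\ln T\pm O(1))\ln T$, and hence $\ln\ln N=(1+o(1))\ln\ln T$. Every tree therefore admits at most $T=N^{(1+o(1))/\ln\ln N}$ balanced districts. The planar instances give the constant 2. □

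## 4 The Role of the Assumptions

Theorem 3 restricts $L$, takes unit populations, and concerns a single district. If any one of these conditions is dropped, the best tree may admit only a bounded number of solutions.

**Proposition 1.** *In each of the following settings, there are planar graphs of maximum degree at most four that have arbitrarily many solutions, of which every choice of trees admits at most two:*

*(a) one balanced district, with unit populations and $L=U=n-1$;*

*(b) one district holding exactly half of the population, with arbitrary populations;*

*(c) partitions into two districts of equal size, with unit populations and with a prescribed root and a separate tree for each district.*

*Proof.* For (a), take a cycle. It has $n-1$ balanced districts. A spanning tree is a path, and an admitted balanced district must omit one of its two ends.

For (b) and (c), take layers $V_0=\{r,r'\},V_1,\dots,V_q$ of two vertices each, and join consecutive layers completely. A planar drawing with straight edges places $V_i$ at $(\pm2^{-i},0)$ for even $i$ and at $(0,\pm2^{-i})$ for odd $i$. There are $2^q$ districts that contain $r$ and exactly one vertex of each layer. A tree admits at most two of them, since such a district must be the tree path from $r$ to a vertex of $V_q$. It remains to show that these districts correspond exactly to the solutions.

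In (b), give both vertices of $V_i$ population $3^i$. By the uniqueness of base-3 expansions, a set holds half of the population if and only if it has one vertex in each layer.

In (c), use the roots $r$ and $r'$. Splitting every layer gives a valid partition. Conversely, suppose that $V_i$ is the first layer that lies within one district. The other district is then confined to $V_0,\dots,V_{i-1}$ and has only $i<q+1$ vertices, so the sizes are unequal. □

In (b) and (c), all $2^{n/2-1}$ solutions satisfy the distance-based constraints under hop-based distances. The populations in (b) are exponentially large.

## 5 Conclusion

We have measured how far the tree-based constraints can be improved by changing the edge weights, in terms of the number of solutions that they admit. There are three lessons.

1. For one rooted district without population balance, the best tree always admits a fixed power of the number of districts.
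2. With unit populations and $L\le n/2$, population balance lowers the guaranteed power to $(1+o(1))/\ln\ln N$, or twice that on planar graphs. The additional loss requires vertices of large degree.
3. For plans with two districts, no choice of trees gives such a guarantee, even when the distance-based constraints lose nothing.

Several questions remain. The best exponent in Theorem 1 lies between $1/3$ and $\log_32$, and we have not determined it. The constant $C$ from our proof is large, so Theorem 3 does not give useful numerical estimates for real maps. It would also be valuable to find trees with these guarantees in polynomial time, and to know whether the best DAG-based constraints satisfy a similar guarantee for plans with several districts.
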